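# Pseudo-likelihood BIC with many covariates: The minimax signal level under a moment condition on the survey design

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Chen and Mantel (2013) proved that a survey-weighted BIC is selection consistent when the regression model stays fixed. We let the number $p$ of covariates grow and the signals shrink. The design may be informative and dependent, provided that weighted means have error of order $\varepsilon$ in $r$th mean for some $r\ge2$. We consider canonical generalized linear models with bounded covariates, bounded coefficient norm, well-conditioned population information and suitable moments.

Suppose that $q$ coefficients are nonzero, each of size at least $\beta_*$. We show that a suitably tuned SCAD algorithm returns the oracle estimator except with probability $(Cq\varepsilon)^r+p(C\varepsilon/\beta_*)^r$. When $\beta_*\le1$ and $\varepsilon\ge2r^{3/2}n^{-1/2}$, no rule improves on the second term uniformly over these designs, apart from constants. For $r=2$ the minimax error probability is then of order $\min(1,p\varepsilon^2/\beta_*^2)$.

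We also prove that BIC is consistent on a truncated grid of tuning parameters, under explicit growth conditions. For fixed $r$, $q$ and $\beta_*$, and $\varepsilon=O(n^{-1/2})$, the original $\log n$ penalty works for all $p=o(n^{r/2})$, the largest range possible over such designs. Best-subset search can fail for every penalty once $p/n^{r/4}\to\infty$.

**Key Words:** BIC; Informative sampling; Local linear approximation; Minimax lower bound; Pseudo-likelihood; Selection consistency.

## 1 Introduction

A large survey records hundreds of items, and coding and interactions can turn them into thousands of candidate covariates. An analyst who wants to know which of them affect a response faces two difficulties. The candidates are numerous, so some will appear influential by chance. The sampled units are also dependent, and their selection may be related to the response. Often little is known about the design beyond the accuracy of its weighted means.

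Xu, Chen and Mantel (2013) proposed to generate candidate models from a penalized pseudo-likelihood (PPL) and to compare them by a weighted form of the BIC of Schwarz (1978). They proved that some local maximizer of the PPL identifies the true model, and that BIC prefers this model to the other candidates. In their analysis the number of covariates and the coefficients are fixed.

Later survey work includes design-adjusted criteria (Lumley and Scott 2015) and oracle properties for penalized estimating equations and empirical likelihood (Wang, Wang and Wang 2014; Dumitrescu, Qian and Rao 2021; Zhao, Haziza and Wu 2022). An, Dagdoug and Haziza (2026) treat BIC for imputation with fixed dimension and non-informative sampling. Chen and Shpitser (2026) treat a reweighted BIC for independent observations. Jasiak and Tuvaandorj (2026) allow growing dimension in inference after selection, also with independent observations. To our knowledge, the number of covariates that can be handled under general dependent designs has not been determined.

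Outside surveys, high-dimensional theory is well developed, both for information criteria (Chen and Chen 2008; Fan and Tang 2013; Gao and Carroll 2017) and for computing the oracle estimator (Zhang 2013; Fan, Xue and Zou 2014; Loh and Wainwright 2017; Fan, Liu, Sun and Zhang 2018). Polynomial dependence on $p$ under finite moments appears in estimation bounds for dependent errors (Wu and Wu 2016). These analyses rest on sparse or restricted eigenvalue conditions for the sample. If weighted means are only root-$n$ accurate in $r$th mean, entrywise bounds supply such conditions only for $p=o(n^{r/4})$. We show that beyond this range the sparse eigenvalues can indeed vanish.

In this paper, we prove that PPL-BIC nevertheless remains consistent for $p=o(n^{r/2})$ in regular models with a fixed number of signals of fixed size, provided that its path is computed and truncated as in Section 3. The general results allow growing models and vanishing signals, and they concern the estimator actually computed. We give a finite-sample error bound for that estimator and a lower bound for all selection rules. The main device is to follow the algorithm as it runs on the super-population. The sample iterates differ from the population iterates only within a very narrow cone, on which the design preserves curvature.

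Section 2 states our conditions and Section 3 describes the procedure. Section 4 gives the consistency results, and Section 5 shows in what sense they cannot be improved. Section 6 discusses limitations. All theorems are proved in the Appendix.

## 2 Joint randomization and regularity conditions

The finite population consists of $N$ independent copies $z_i=(y_i,x_i)$ of $(Y,X)\sim P$, where $X\in\mathbb R^p$ and $E|Y|<\infty$. A sample $d$ of expected size $n$ is drawn by a design that may depend on all population values and on auxiliary variables. The inclusion probabilities are $\pi_i$ and the weights are $w_i=n/(N\pi_i)$. Write
$$
Pf=Ef(Y,X),\qquad P_nf=n^{-1}\sum_{i\in d}w_if(z_i).
$$
Probabilities refer to the model and the design jointly. The Euclidean norm is $\|\cdot\|$.

For $r\ge2$, put $\|f\|_{(r)}=\max_{2\le k\le r}(2/k)\|f\|_{L_k(P)}$. This is the $L_2$ norm when $r=2$, and it is equivalent to the $L_r$ norm for each fixed $r$. Our only condition on the design is the following.

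**(D)** For every $f\in L_r(P)$, $\ \{E|P_nf-Pf|^r\}^{1/r}\le\varepsilon\|f\|_{(r)}$.

Two examples indicate its scope. In both, suppose that $\pi_i\ge n/(DN)$ for a constant $D\ge1$.

*Example 1.* Suppose that $|\pi_{ij}-\pi_i\pi_j|\le D\pi_i\pi_j/n$ for $i\ne j$. The design covariance matrix of the variables $1(i\in d)/\pi_i$ has absolute row sums at most $2DN/n$. Hence (D) holds with $r=2$ and $\varepsilon^2=(2D+1)/n$.

*Example 2.* Suppose that the inclusion indicators are negatively associated given the population. This covers Poisson, stratified simple random, conditional Poisson and Sampford sampling (see Brändén and Jonasson 2012).

Take $f\ge0$. Replacing negatively associated summands by independent copies cannot decrease the expectation of a convex function of their sum (Shao 2000). By Jensen's inequality, neither can thinning to the common rate $n/(DN)$ and reweighting. The summands are now i.i.d., so Rosenthal's inequality with the constants of Pinelis (1994) bounds the left side of (D) by an absolute multiple of
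$$
(rD/n)^{1/2}\|f\|_{L_2}+r(D/n)^{1-1/r}\|f\|_{L_r}.
$$
Splitting a general $f$ into its positive and negative parts gives (D) with $\varepsilon=C_D(r/n)^{1/2}$ for all $2\le r\le n^{1/3}$.

We fit a canonical generalized linear model with cumulant function $b$. Define
$$
L(\beta)=P\{b(x^T\beta)-yx^T\beta\},\qquad H(\beta)=\nabla^2L(\beta),\qquad \mathcal B=\{\beta:L(\beta)\le L(0)\}.
$$
Define $L_n$ and $H_n$ in the same way with $P_n$ in place of $P$. For constants $K\ge1\ge\mu>0$, we assume the following.

**(M1)** The function $b$ is three times continuously differentiable on $\mathbb R$, with $b''>0$ and $|b'''|\le Kb''$. Also $\max_j|X_j|\le K$.

**(M2)** The function $L$ has a minimizer $\beta_0$ with $\|\beta_0\|\le K$. The eigenvalues of $H(\beta)$ lie in $[\mu,K]$ for $\beta\in\mathcal B$.

**(M3)** For all unit vectors $u$ and all $\beta\in\mathcal B$, each of
$$
\|\{Y-b'(X^T\beta_0)\}X^Tu\|_{(r)},\qquad \|b''(X^T\beta)X^Tu\|_{(r)},\qquad E\{b''(X^T\beta_0)|X^Tu|^3\}
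$$
is at most $K$.

We refer to these three conditions as (M). They concern only the super-population, and they do not require a correctly specified model.

They hold, with constants independent of $r$, for the normal linear and logistic models whenever $\|\beta_0\|$ is bounded and $X$ is a sub-Gaussian vector with bounded coordinates and $EXX^T$ uniformly positive definite. Indeed, $b''$ is then bounded, and products of two sub-Gaussian variables have $L_k$ norms of order at most $k$. Truncating $X^T\beta$ bounds $H$ from below on every fixed ball. By convexity, $L$ then grows at least linearly away from $\beta_0$, so $\mathcal B$ lies in a fixed ball.

The target is the support $s_0$ of $\beta_0$. We write
$$
q=|s_0|\ge1,\qquad 0<\beta_*\le\min_{j\in s_0}|\beta_{0j}|,\qquad \delta=p^{1/r}\varepsilon .
$$

## 3 Pseudo-likelihood-based selection with many covariates

### 3.1 The criterion

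Up to an additive constant, the pseudo-log-likelihood is $l_n=-nL_n$. For a model $s\subseteq\{1,\dots,p\}$ and a penalty $\kappa>0$, let
$$
\mathrm{BIC}_\kappa(s)=-2\sup_{\operatorname{supp}(\beta)\subseteq s}l_n(\beta)+\kappa|s|. \tag{3.1}
$$
The choice $\kappa=\log n$ gives the criterion of Xu, Chen and Mantel (2013). The *oracle estimator* $\tilde\beta$ maximizes $l_n$ over vectors supported in $s_0$.

### 3.2 Computing the candidate models

Let $\phi_\lambda$ be the SCAD penalty of Fan and Li (2001), given by $\phi_\lambda(0)=0$ and
$$
\phi_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\},\qquad t\ge0 .
$$
The PPL is $l_n(\beta)-n\sum_j\phi_\lambda(|\beta_j|)$. We apply the local linear approximation of Zou and Li (2008), starting from $\hat\beta^{(0)}=0$:
$$
\hat\beta^{(t)}\in\arg\min_\beta\Big\{L_n(\beta)+\sum_j\phi'_\lambda(|\hat\beta^{(t-1)}_j|)\,|\beta_j|\Big\}. \tag{3.2}
$$
Each step is a convex weighted Lasso problem. Ties may be broken arbitrarily, and the algorithm returns zero if some minimum is not attained. Throughout, $a$ and the number of steps $T$ are nonrandom and satisfy
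$$
a\ge1+8/\mu,\qquad T\ge5+\log_2(Kq/\mu). \tag{3.3}
$$
Since $q\le p$, choosing $T$ does not require knowledge of $q$.

Put $\hat\beta_\lambda=\hat\beta^{(T)}$ and let $s_\lambda$ be its support. Let $\Omega\subset(0,K]$ be a nonrandom finite grid with smallest element $\lambda_1$, whose consecutive ratios are at least a constant $\gamma>1$. PPL-BIC minimizes (3.1) over $\{s_\lambda:\lambda\in\Omega\}$.

## 4 Consistency of PPL-BIC in growing dimension

In asymptotic statements, $K,\mu,a,\gamma$ are fixed. Everything else, including $r$, may vary with $n$. We first show that the algorithm produces the true model, and then that BIC picks it out.

**Theorem 1** *Assume (D), (M) and (3.3), and let $0<\lambda\le\beta_*/(a+2)$. There is a constant $C$, depending only on $K$ and $\mu$, such that with probability at least*
$$
1-(Cq\varepsilon)^r-p(C\varepsilon/\lambda)^r \tag{4.1}
$$
*the oracle estimator exists uniquely, has support $s_0$, is a strict local maximizer of the PPL, and equals $\hat\beta_\lambda$. If $q\varepsilon\to0$ and $\delta=o(\lambda)$, then also $\|\hat\beta_\lambda-\beta_0\|=O_p(q^{1/2}\varepsilon)$.*

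The signal requirement $\delta=o(\beta_*)$ contains no factor of $q$. No irrepresentable condition or sample eigenvalue condition is imposed.

For the designs of Example 2 we may take $r=\log p$, provided that $2\le\log p\le n^{1/3}$. The requirements then become $q^2\log p=o(n)$ and $\log p=o(n\beta_*^2)$. Under these dependent, informative designs, the dimension may therefore grow faster than any power of $n$, with the signal scale familiar from independent data.

The remaining grid points may yield models that omit true covariates, include false ones, or both. The next theorem rules them all out.

**Theorem 2** *Assume (D), (M) and (3.3). Suppose that*
$$
\delta=o(\lambda_1),\qquad \lambda_1\le\beta_*/(a+2),\qquad |\Omega|^{1/r}q\varepsilon\to0, \tag{4.2}
$$
*and that*
$$
n\varepsilon^2\min(q,p^{2/r})=o(\kappa),\qquad \kappa=o\Big(\frac{n\beta_*^2}{1+q\beta_*}\Big). \tag{4.3}
$$
*Then, with probability tending to one, $s_{\lambda_1}=s_0$ and $\mathrm{BIC}_\kappa(s_\lambda)>\mathrm{BIC}_\kappa(s_0)$ for every $\lambda\in\Omega$ with $s_\lambda\ne s_0$.*

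Given (4.2), a penalty satisfying (4.3) exists whenever $q\beta_*$ is bounded, for instance when $\|\beta_0\|_1$ is bounded. The penalty need not grow with $p$, because the cut-off $\lambda_1$ already accounts for the dimension. In particular, the original criterion can be retained.

**Corollary 1** *Assume (D), (M) and (3.3), with $r$ fixed and $\varepsilon=O(n^{-1/2})$. Suppose that $q=o(\log n)$ and*
$$
n\beta_*^2/\max(p^{2/r},\log n)\to\infty .
$$
*If $p^{1/r}n^{-1/2}=o(\lambda_1)$ and $\lambda_1\le\beta_*/(a+2)$, then PPL-BIC with $\kappa=\log n$ selects $s_0$ with probability tending to one.*

Here $|\Omega|=O(\log n)$, so (4.2) and (4.3) follow directly. For fixed $q$ and $\beta_*$, the corollary covers every $p=o(n^{r/2})$.

## 5 Limits of selection

We examine two ways in which a design satisfying (D) can mislead the analyst. Both use self-weighting designs of fixed size, so the weights carry no warning. A *selection rule* is any function, possibly randomized, of $\{(i,y_i,x_i,w_i):i\in d\}$.

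### 5.1 Scenario 1: A spurious covariate

A design can make one randomly chosen noise covariate look exactly like a true one. Any given covariate is rarely the one chosen, so each weighted mean remains accurate.

**Theorem 3** *Let $r\ge2$, $p\ge2$, $0<\beta_*\le1$ and $\varepsilon\ge2r^{3/2}n^{-1/2}$. For all sufficiently large $N$, there are $p$ pairs of a logistic model and a design with the following properties. Each model satisfies (M) with absolute constants and has one nonzero coefficient, equal to $\beta_*$. Each design has size $n$, has $\pi_i=n/N$, and satisfies (D). For every selection rule $\hat s$, at least one of the pairs gives*
$$
\Pr(\hat s\ne s_0)\ge\tfrac15\min\{1,\ p(\varepsilon/2\beta_*)^r\}.
$$

Fix $K$ and $\mu$ so that these models are included. Let $\mathcal R$ be the minimax probability of selecting a wrong model. The maximum is over all population sizes, all designs satisfying (D), and all models satisfying (M) whose nonzero coefficients have size at least $\beta_*$ and number $q\le Kp^{1/r}/\beta_*$.

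**Corollary 2** *For $r,p,\beta_*,\varepsilon$ as in Theorem 3, and a constant $C$ depending only on $K$ and $\mu$,*
$$
\tfrac15\min\{1,p(\varepsilon/2\beta_*)^r\}\le\mathcal R\le\min\{1,p(C\varepsilon/\beta_*)^r\}.
$$
*For $r=2$ the restriction on $q$ is automatic, and $\mathcal R$ is of exact order $\min(1,p\varepsilon^2/\beta_*^2)$.*

The upper bound is Theorem 1 with $a=1+8/\mu$ and $\lambda=\beta_*/(a+2)$. The last assertion follows from $q^2\le pq\le pK^2/\beta_*^2$. Thus, for fixed $r$, uniformly consistent selection over this class is possible exactly when $\delta=o(\beta_*)$.

### 5.2 Scenario 2: Spurious collinearity

The PPL path was introduced to save computation. Under (D), it can also succeed where minimizing BIC over all subsets fails.

**Theorem 4**

*(a) Assume (D) and (M). If $p\varepsilon\to0$, $n\delta^2=o(\kappa)$ and $\kappa=o\{n\beta_*^2/(1+p\beta_*)\}$, then with probability tending to one $s_0$ uniquely minimizes $\mathrm{BIC}_\kappa$ over all subsets.*

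*(b) Fix $r\ge2$ and let $p/n^{r/4}\to\infty$. There are logistic models satisfying (M) with absolute constants, $q=4$ and $\beta_*=1$, together with population sizes and self-weighting designs, for which the following holds. Condition (D) is satisfied with $\varepsilon=2r^{3/2}n^{-1/2}$ for large $n$. With probability tending to one, some model $s$ disjoint from $s_0$ has $\mathrm{BIC}_\kappa(s)<\mathrm{BIC}_\kappa(s_0)$ for every $\kappa$.*

For fixed $p$ and root-$n$ designs, part (a) recovers the BIC conclusion of Xu, Chen and Mantel (2013) under our conditions, for any list of candidates.

For $r=2$, root-$n$ designs and fixed signals, the theorem places the boundary for best-subset search at $p$ of order $n^{1/2}$. Corollary 1 shows that PPL-BIC continues to work for all $p=o(n)$. In the example of part (b), the sample Gram matrix has a $4\times4$ principal submatrix with an eigenvalue at most $p^{-2}$, with probability tending to one. Our consistency results therefore cannot be obtained from a uniform sparse eigenvalue condition.

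## 6 Concluding remarks

For regular sparse generalized linear models, a moment bound on weighted means is enough for selection among many covariates. The relevant signal scale is $p^{1/r}\varepsilon$, and a short sequence of weighted Lasso fits attains it.

The results have several limitations.

- We assume bounded covariates and a sufficiently large SCAD parameter, which excludes the customary $a=3.7$. The conditions of Xu, Chen and Mantel (2013) are in a separate supplement that we have not seen, so we do not claim that ours are weaker for fixed $p$.
- The cut-off $\lambda_1$ must lie between the noise and signal levels, and we give no data-driven choice.
- When $q\beta_*$ is unbounded, the range (4.3) may be empty even though Theorem 1 applies.
- The designs of Section 5 are extreme cluster designs with small sampling fractions. They determine what (D) alone can guarantee, and particular designs may allow much more.

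## Appendix

Below, $C$ denotes constants depending only on $K$ and $\mu$, and in Section A.4 also on $a$ and $\gamma$. A small constant $c>0$ is chosen in terms of $K$ and $\mu$. Only the constants in probability bounds depend on $c$.

Comparing a Lasso with its noiseless version is an idea used by van de Geer (2018). Contraction of successive weighted Lasso fits follows Zhang (2013), and the use of $|b'''|\le Kb''$ follows Bach (2010). The count of false selections adapts an argument of Zhang and Huang (2008).

### A.1 The population iterates

Fix $\lambda\in(0,K]$. Let $\beta^{(t)}$, $t\ge0$, be the iterates (3.2) with $L$ in place of $L_n$, and put $v_j^{(t)}=\phi_\lambda'(|\beta_j^{(t-1)}|)$. By (3.3), $\phi_\lambda'$ is Lipschitz with constant $\mu/8$. Define the nonrandom objects
$$
\begin{aligned}
S&=s_0\cup\Big\{j:\ \sup_{t\ge1}\max\big(|\beta_j^{(t)}|,|\nabla_jL(\beta^{(t)})|\big)>\lambda/2\Big\},\\
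U_\lambda&=\Big\{j\notin s_0:\ \max\big(|\beta_j^{(T-1)}|,|\nabla_jL(\beta^{(T)})|\big)>\lambda/2\Big\}\subseteq S,\\
m_\lambda&=\sum_j(|\beta_{0j}|/\lambda)\,1(|\beta_{0j}|<a\lambda).
\end{aligned}
$$

**Lemma 1**

*(a) The polygonal path through $\beta_0,\beta^{(1)},\beta^{(2)},\dots$ lies in $\mathcal B$ and has length at most $C$.*

*(b) $|S|\le Cq$. For $j\notin S$ and $t\ge1$, we have $v_j^{(t)}=\lambda$ and $\beta_j^{(t)}=0$.*

*(c) $|U_\lambda|\le Cm_\lambda$.*

*(d) If $\lambda\le\beta_*/(a+2)$, then $\beta^{(t_0)}=\beta_0$ for some $t_0\le3+\log_8(q^{1/2}/\mu)$.*

*Proof.* The set $\mathcal B$ is convex, and on it
$$
\mu\|\beta-\beta_0\|^2\le2\{L(0)-L(\beta_0)\}\le K^3 .
$$
Hence $L$ is coercive. It is also strictly convex, so the iterates are well defined. Since $\phi_\lambda$ is concave, no step increases $L(\beta)+\sum_j\phi_\lambda(|\beta_j|)$. All iterates therefore lie in $\mathcal B$.

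Subtract the optimality conditions of two consecutive steps. Strong convexity on $\mathcal B$ and monotonicity of the subdifferential of $|\cdot|$ give, for $t\ge1$,
$$
\|\beta^{(t+1)}-\beta^{(t)}\|\le\mu^{-1}\|v^{(t+1)}-v^{(t)}\|\le\tfrac18\|\beta^{(t)}-\beta^{(t-1)}\|. \tag{A.1}
$$
This proves (a).

Put $d_t=\|\beta^{(t)}-\beta_0\|$. The optimality condition also gives
$$
\mu d_t^2\le\nabla L(\beta^{(t)})^T(\beta^{(t)}-\beta_0)\le\sum_{j\in s_0}v_j^{(t)}\big(|\beta_{0j}|-|\beta_j^{(t)}|\big). \tag{A.2}
$$
Thus $d_t\le\lambda q^{1/2}/\mu$ for $t\ge1$, and by (A.1) the path has length at most $4\lambda q^{1/2}/\mu$. By the triangle inequality, this length bounds the Euclidean norm of the vector with entries $\sup_{t\ge1}|\beta_j^{(t)}-\beta_{0j}|$. Likewise, $K$ times this length bounds the norm of the vector with entries $\sup_{t\ge1}|\nabla_jL(\beta^{(t)})|$. Hence $|S|\le Cq$. Outside $S$, the weight is $\lambda$ and the absolute gradient is at most $\lambda/2$, which forces a zero coefficient. This proves (b).

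If $|\beta_{0j}|\ge a\lambda$, then $v_j^{(t)}\le(\mu/8)|\beta_j^{(t-1)}-\beta_{0j}|$. Every other term of (A.2) is at most $\lambda|\beta_{0j}|$. So $d_t^2\le d_td_{t-1}/8+\lambda^2m_\lambda/\mu$, which implies $d_t\le d_{t-1}/8+\lambda(m_\lambda/\mu)^{1/2}$. Iterating,
$$
d_t\le\lambda\{8^{1-t}q^{1/2}/\mu+2(m_\lambda/\mu)^{1/2}\}. \tag{A.3}
$$
By (3.3),
$$
|U_\lambda|\le4(d_{T-1}^2+K^2d_T^2)/\lambda^2\le\tfrac12+Cm_\lambda .
$$
Since $|U_\lambda|$ is an integer, (c) follows.

In (d) we have $m_\lambda=0$, so $d_t\le\lambda$ at $t=1+\lceil\log_8(q^{1/2}/\mu)\rceil$. Then $v^{(t+1)}$ vanishes on $s_0$, and (A.2) gives $d_{t+1}=0$. ∎

### A.2 What the design preserves

Let $\Gamma=\{\beta_0\}\cup\{\beta^{(t)}:t\ge1\}$ and $\omega=q^{1/2}p^{-1/r}$. Put
$$
g_j=\sup_{\beta\in\Gamma}|\nabla_jL_n(\beta)-\nabla_jL(\beta)|,\qquad
h_{jk}=\sup_{\beta\in\Gamma}|H_n(\beta)_{jk}-H(\beta)_{jk}|,\qquad G=\|g_S\|.
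$$

Let $H_0=H(\beta_0)_{s_0s_0}$, and extend vectors indexed by $s_0$ by zeros. With $e_j$ the $j$th coordinate vector, define
$$
u_j=H_0^{-1}e_j\quad(j\in s_0),\qquad u_j=e_j-H_0^{-1}H(\beta_0)_{s_0j}\quad(j\notin s_0).
$$
Then $\|u_j\|\le C$. Writing $b_0''=b''(x^T\beta_0)$ and $\|\cdot\|_F$ for the Frobenius norm, put
$$
\begin{aligned}
A_1&=\max_j|u_j^T\nabla L_n(\beta_0)|,\\
A_2&=\max_j\|(P_n-P)\{b_0''\,(u_j^Tx)\,x_{s_0}\}\|,\\
A_3&=\max_j\|(P_n-P)\{b_0''\,|u_j^Tx|\,x_{s_0}x_{s_0}^T\}\|_F .
\end{aligned}
$$
Let $\mathcal E_\lambda$ be the event on which all of the following hold:

1. $\max_jg_j\le c\lambda$ and $\max_jh_{jj}\le c\lambda$.
2. $G\le c\min(q^{-1/2},\lambda\omega)$.
3. $\|h_{SS}\|_F\le c$, $\ \max_j\|h_{jS}\|\le c/\omega$ and $\max_{j,k}h_{jk}\le c/\omega^2$.
4. $A_1\le c\lambda$, $\ A_2\le c\lambda q^{1/2}$ and $A_3\le c\lambda q$.

**Lemma 2** $\Pr(\mathcal E_\lambda^c)\le(Cq\varepsilon)^r+(C\delta/\lambda)^r$.

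*Proof.* At $\beta_0$, each error in the definitions of $g_j$ and $h_{jk}$ has $L_r$ norm at most $C\varepsilon$. Along the path of Lemma 1(a), with unit tangent $u$, the derivatives of these errors are
$$
(P_n-P)\{x_jb''(x^T\beta)x^Tu\},\qquad (P_n-P)\{x_jx_kb'''(x^T\beta)x^Tu\}.
$$
By (D) and (M), these also have $L_r$ norm at most $C\varepsilon$. The path is nonrandom and has bounded length. Minkowski's integral inequality therefore gives $\|g_j\|_{L_r}+\|h_{jk}\|_{L_r}\le C\varepsilon$.

For $k$ variables with $L_r$ norms at most $\sigma$, their largest absolute value has $L_r$ norm at most $k^{1/r}\sigma$. Since $r\ge2$, their Euclidean norm has $L_r$ norm at most $k^{1/2}\sigma$. Up to a factor $C$, the quantities in items 1 to 4 thus have $L_r$ norms at most
$$
(\delta,\ \delta),\qquad q^{1/2}\varepsilon,\qquad (q\varepsilon,\ q^{1/2}\delta,\ p^{2/r}\varepsilon),\qquad(\delta,\ q^{1/2}\delta,\ q\delta), \tag{A.4}
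$$
respectively. The ratio of each bound to each of its thresholds is $q\varepsilon/c$ or $\delta/(c\lambda)$. Markov's inequality completes the proof. ∎

Define the cone
$$
\mathcal C=\{\Delta:\|\Delta_{S^c}\|_1\le\omega\|\Delta\|\}.
$$
On it, $\|\Delta\|_1\le C_1q^{1/2}\|\Delta\|$, where $C_1$ depends only on $K$ and $\mu$. Put $\varrho=(8K^2C_1q^{1/2})^{-1}$. Call $\bar\beta$ *admissible* if, for some $\beta\in\Gamma$, the vector $\bar\beta-\beta$ lies in $\mathcal C$ and has norm at most $\varrho$. Let
$$
B(\bar\beta,\Delta)=L_n(\bar\beta+\Delta)-L_n(\bar\beta)-\nabla L_n(\bar\beta)^T\Delta\ge0 .
$$

**Lemma 3** *The following hold on $\mathcal E_\lambda$.*

*(a) If $\beta'$ is within $\ell_1$ distance $1/(4K^2)$ of a point of $\Gamma$, then $\max_jH_n(\beta')_{jj}\le2K$ and*
$$
(\mu/2)\|\Delta\|^2\le\Delta^TH_n(\beta')\Delta\le2K\|\Delta\|^2\qquad(\Delta\in\mathcal C).
$$

*(b) If $\bar\beta$ is admissible and $\Delta\in\mathcal C$, then $B(\bar\beta,\Delta)\ge(\mu/4)\min(\|\Delta\|^2,\varrho\|\Delta\|)$.*

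*(c) Let $\bar\beta$ be admissible and $0\le R\le2G$. If*
$$
B(\bar\beta,\Delta)+(\lambda/4)\|\Delta_{S^c}\|_1\le R\|\Delta\|,
$$
*then $\Delta\in\mathcal C$ and $\|\Delta\|\le4R/\mu<\varrho$.*

*Proof.* For $\beta\in\Gamma$ and $\Delta\in\mathcal C$, item 3 gives
$$
|\Delta^T\{H_n(\beta)-H(\beta)\}\Delta|\le c\big(\|\Delta_S\|+\|\Delta_{S^c}\|_1/\omega\big)^2\le4c\|\Delta\|^2 .
$$
Item 1 gives $H_n(\beta)_{jj}\le(1+c)K$. If $\|\beta'-\beta\|_1\le1/(4K^2)$, then (M1) and the nonnegativity of the weights give
$$
e^{-1/4}H_n(\beta)\preceq H_n(\beta')\preceq e^{1/4}H_n(\beta). \tag{A.5}
$$
Taking $c\le\mu/16$ proves (a).

Taylor's formula now gives (b) for $\|\Delta\|\le\varrho$. Convexity along rays extends it to larger $\Delta$.

In (c), we have $\|\Delta_{S^c}\|_1\le(8G/\lambda)\|\Delta\|\le8c\omega\|\Delta\|$, so $\Delta\in\mathcal C$. By (b), $\min(\|\Delta\|,\varrho)\le4R/\mu$. By item 2, $4R/\mu<\varrho$ for small $c$. ∎

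### A.3 Proof of Theorem 1

**Lemma 4** *On $\mathcal E_\lambda$, every step of (3.2) has a minimizer, and*
$$
\hat\beta^{(t)}-\beta^{(t)}\in\mathcal C,\qquad\|\hat\beta^{(t)}-\beta^{(t)}\|\le8G/\mu . \tag{A.6}
$$
*Moreover,*
$$
|s_\lambda\setminus(s_0\cup U_\lambda)|\le CG^2/\lambda^2\le\omega^2/2. \tag{A.7}
$$

*Proof.* Statement (A.6) holds at $t=0$. Suppose that it holds at $t-1$. The penalty weights $\hat v$ of step $t$ then satisfy $\|\hat v-v^{(t)}\|\le G$.

Population optimality gives, for every $j$ and every $\Delta$,
$$
\nabla_jL(\beta^{(t)})\Delta_j+v_j^{(t)}\big(|\beta_j^{(t)}+\Delta_j|-|\beta_j^{(t)}|\big)\ge0 .
$$
For $j\notin S$, the left side is at least $\lambda|\Delta_j|/2$, by Lemma 1(b). Sum over $j$. Replacing $\nabla L$ by $\nabla L_n$ costs at most $G\|\Delta\|+c\lambda\|\Delta_{S^c}\|_1$. Replacing $v^{(t)}$ by $\hat v$ costs at most $G\|\Delta\|$. So the sample objective at $\beta^{(t)}+\Delta$, minus its value at $\beta^{(t)}$, is at least
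$$
B(\beta^{(t)},\Delta)+(\lambda/4)\|\Delta_{S^c}\|_1-2G\|\Delta\| .
$$
By Lemma 3(c), the set where this difference is nonpositive is compact and lies in $\{\Delta\in\mathcal C:\|\Delta\|\le8G/\mu\}$. This proves existence and (A.6).

Now let $j\in s_\lambda\setminus(s_0\cup U_\lambda)$. If $|\hat\beta_j^{(T-1)}|>\lambda$, then $|\hat\beta_j^{(T-1)}-\beta_j^{(T-1)}|>\lambda/2$. By (A.6), there are at most $CG^2/\lambda^2$ such indices.

Let $J$ contain the remaining indices. For $j\in J$, optimality gives $|\nabla_jL_n(\hat\beta^{(T)})|=\lambda$, whereas $|\nabla_jL_n(\beta^{(T)})|\le3\lambda/4$. Put $\Delta=\hat\beta^{(T)}-\beta^{(T)}$, and let $\bar H$ be the average of $H_n$ over the segment joining these two points. Then $|(\bar H\Delta)_j|\ge\lambda/4$ for $j\in J$.

Let $k_0=\lfloor\max(1,\omega^2)\rfloor$, and choose $k=\min(|J|,k_0)$ indices from $J$. Let $\sigma$ carry the signs of $\bar H\Delta$ on these indices and vanish elsewhere. Either $k\le1$ or $\sigma\in\mathcal C$. Lemma 3(a) therefore gives
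$$
k\lambda/4\le(\sigma^T\bar H\sigma)^{1/2}(\Delta^T\bar H\Delta)^{1/2}\le2Kk^{1/2}\|\Delta\| .
$$
For small $c$, this yields $k\le CG^2/\lambda^2\le Cc^2\omega^2\le\omega^2/2<k_0$. Hence $k=|J|$, and (A.7) follows. ∎

**Lemma 5** *Let $G_0=\|\nabla_{s_0}L_n(\beta_0)\|\le G$. On $\mathcal E_\lambda$, the oracle estimator exists uniquely, is admissible, and satisfies $\|\tilde\beta-\beta_0\|\le4G_0/\mu$. Moreover,*
$$
W:=\max\{\|\tilde\beta-\beta_0\|_\infty,\|\nabla L_n(\tilde\beta)\|_\infty\}\le A_1+CA_2G_0+C(1+A_3)G_0^2\le\lambda/2. \tag{A.8}
$$

*Proof.* For $\Delta$ supported in $s_0$,
$$
L_n(\beta_0+\Delta)-L_n(\beta_0)\ge B(\beta_0,\Delta)-G_0\|\Delta\| .
$$
Lemma 3(c) gives existence, admissibility and the Euclidean bound. Uniqueness holds because $b''>0$ and $H_n(\beta_0)_{s_0s_0}$ is positive definite.

Put $\Delta=\tilde\beta-\beta_0$. Since $\nabla_{s_0}L_n(\tilde\beta)=0$, the quantity
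$$
|u_j^T\{\nabla L_n(\tilde\beta)-H(\beta_0)\Delta\}|
$$
equals $|\Delta_j|$ for $j\in s_0$, and equals $|\nabla_jL_n(\tilde\beta)|$ otherwise. As $|x^T\Delta|\le1/(8K)$, Taylor's formula and (M1) bound it by
$$
A_1+A_2\|\Delta\|+CP_n\{b_0''|u_j^Tx|(x^T\Delta)^2\}.
$$
By (M3) and Hölder's inequality, the last term is at most $C(1+A_3)\|\Delta\|^2$. Items 2 and 4 show that each of $A_1$, $A_2G_0$, $G_0^2$ and $A_3G_0^2$ is at most $c\lambda$. This proves (A.8). ∎

*Proof of Theorem 1.* Work on $\mathcal E_\lambda$, which has probability at least (4.1). By (A.8), $|\tilde\beta_j|\ge(a+1)\lambda$ for $j\in s_0$. So $\tilde\beta$ has support $s_0$, and the weights $\tilde v_j=\phi'_\lambda(|\tilde\beta_j|)$ equal zero on $s_0$ and $\lambda$ elsewhere.

For a step with weights $\hat v$, the objective at $\tilde\beta+\Delta$, minus its value at $\tilde\beta$, is at least
$$
B(\tilde\beta,\Delta)+(\lambda/2)\|\Delta_{s_0^c}\|_1-\|\hat v-\tilde v\|\,\|\Delta\|. \tag{A.9}
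$$
By Lemmas 1(d), 4 and 5,
$$
\|\hat\beta^{(t_0)}-\tilde\beta\|\le12G/\mu\le\lambda q^{1/2}.
$$
At each later step $t$, apply Lemma 3(c) inductively with
$$
R=\|\hat v-\tilde v\|\le(\mu/8)\|\hat\beta^{(t-1)}-\tilde\beta\|\le2G .
$$
It shows that each step at least halves the distance to $\tilde\beta$.

After $\lceil\log_2q^{1/2}\rceil$ such steps, the distance is at most $\lambda$, so the next weights equal $\tilde v$. Then $R=0$, and all subsequent iterates equal $\tilde\beta$. The total number of steps needed is at most $5+\log_2(q/\mu)\le T$.

The case $R=0$ also shows that $\tilde\beta$ uniquely minimizes $L_n(\beta)+\sum_j\tilde v_j|\beta_j|$. Near $\tilde\beta$, the PPL equals $-n$ times this function plus a constant, so $\tilde\beta$ is a strict local maximizer. The rate follows from Lemma 5 and (A.4). ∎

### A.4 Proofs of Theorem 2 and Theorem 4(a)

*Proof of Theorem 2.* By Lemma 2 and the spacing of the grid,
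$$
\sum_{\lambda\in\Omega}\Pr(\mathcal E_\lambda^c)\le|\Omega|(Cq\varepsilon)^r+(1-\gamma^{-2})^{-1}(C\delta/\lambda_1)^r\to0 .
$$
We work on the intersection of the events $\mathcal E_\lambda$, where $s_{\lambda_1}=s_0$. By (A.4), Lemma 5 and $q\varepsilon\to0$,
$$
W=O_p(\delta),\qquad\|\tilde\beta-\beta_0\|=O_p(q^{1/2}\varepsilon).
$$

*Step 1: the scores of falsely selected covariates.* Put $V(s)=\|\nabla_{s\setminus s_0}L_n(\tilde\beta)\|$. The set $U=\bigcup_{\lambda\in\Omega}U_\lambda$ is nonrandom. Summing a geometric series for each nonzero coefficient gives
$$
\sum_{\lambda\in\Omega}m_\lambda\le qa\gamma/(\gamma-1).
$$
Hence $|U|\le Cq$, by Lemma 1(c).

By (D), $\|\nabla_UL_n(\beta_0)\|=O_p(q^{1/2}\varepsilon)$. Also, the block of $H_n(\beta_0)$ indexed by $U\cup s_0$ has operator norm at most $K+O_p(q\varepsilon)$. Integrating the Hessian from $\beta_0$ to $\tilde\beta$ and using (A.5), we obtain $\|\nabla_UL_n(\tilde\beta)\|=O_p(q^{1/2}\varepsilon)$.

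Write $G_\lambda$ for the value of $G$ at $\lambda$. Summing $r$th moments over the grid gives $\max_\lambda G_\lambda/\lambda=O_p(q^{1/2}\varepsilon/\lambda_1)$. By (A.7) and $\delta=o(\lambda_1)$,
$$
\max_\lambda V(s_\lambda)\le\|\nabla_UL_n(\tilde\beta)\|+CW\max_\lambda(G_\lambda/\lambda)=O_p(q^{1/2}\varepsilon)=o_p(\varrho).
$$
We also have $V(s)^2\le|s\setminus s_0|W^2$. Together with (4.3), these two bounds give, uniformly over the grid,
$$
nV(s_\lambda)^2\le|s_\lambda\setminus s_0|\,O_p\{n\varepsilon^2\min(q,p^{2/r})\}=|s_\lambda\setminus s_0|\,o_p(\kappa). \tag{A.10}
$$

*Step 2: comparing the criteria.* Fix $\lambda\in\Omega$, and put $s=s_\lambda$ and $m=|s_0\setminus s|$. Let $\beta$ be any vector supported in $s$, and put $\Delta=\beta-\tilde\beta$.

By (A.7), $\Delta$ has at most $\omega^2$ nonzero coordinates outside $S$. The Cauchy–Schwarz inequality then shows that $\Delta\in\mathcal C$. Whenever $V(s)\le\mu\varrho/8$, Lemma 3(b) gives
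$$
L_n(\beta)-L_n(\tilde\beta)\ge B(\tilde\beta,\Delta)-V(s)\|\Delta\|\ge\frac\mu8\min(\|\Delta\|^2,\varrho\|\Delta\|)-\frac{2V(s)^2}\mu .
$$
By (A.8) at $\lambda_1$, we have $\|\Delta\|\ge m^{1/2}\beta_*/2$. Also $m^{1/2}\ge m/q^{1/2}$. Taking the infimum over $\beta$ yields
$$
\mathrm{BIC}_\kappa(s)-\mathrm{BIC}_\kappa(s_0)\ge m\Big\{\frac{n\beta_*^2}{C(1+q\beta_*)}-\kappa\Big\}+\kappa|s\setminus s_0|-\frac{4nV(s)^2}\mu . \tag{A.11}
$$
By Step 1 and (4.3), with probability tending to one this bound applies and is positive simultaneously for all $s_\lambda\ne s_0$. ∎

*Proof of Theorem 4(a).* The assumptions imply $\delta=o(\beta_*)$. Take $\lambda=\beta_*/(a+2)$. Concerning $S$ and $q$, Lemmas 2, 3 and 5 use only that $S$ is nonrandom, $s_0\subseteq S$, $|s_0|\le q$ and $|S|\le Cq$. We may therefore apply them with $S=\{1,\dots,p\}$ and with $p$ in place of $q$.

The cone is then all of $\mathbb R^p$, and $W=O_p(\delta)$. Moreover,
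$$
\max_sV(s)\le\|\nabla L_n(\tilde\beta)\|\le CG=O_p(p^{1/2}\varepsilon)=o_p(\varrho).
$$
So (A.11), with $p$ in place of $q$, holds for every subset with probability tending to one. The bound $V(s)^2\le|s\setminus s_0|W^2$ finishes the proof. ∎

### A.5 Proof of Theorem 3

The following lemma turns a mixture representation of $P$ into a sampling design.

**Lemma 6** *Let $P=\sum_\ell\nu_\ell Q_\ell$ be a finite mixture with positive weights, such that*
$$
\sum_\ell\nu_\ell|Q_\ell f-Pf|^r\le\eta^r\|f\|_{(r)}^r\quad\text{for all }f .
$$
*Fix $n$. For all large $N$, there is a design of size $n$ with $\pi_i=n/N$ that satisfies (D) with $\varepsilon=\eta+r^{3/2}n^{-1/2}$. As $N\to\infty$, the law of its sample is within $o(1)$ in total variation of the following experiment: choose $d$ uniformly, choose $\ell\sim\nu$ independently, and draw $n$ independent observations from $Q_\ell$.*

*Proof.* Independently for each unit, assign unit $i$ to cluster $\ell$ with probability $\nu_\ell(dQ_\ell/dP)(z_i)$. The cluster labels are then i.i.d. with law $\nu$. Given the labels, the observations are independent, with law $Q_\ell$ in cluster $\ell$.

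If every cluster has at least $n$ units, choose one cluster with probability proportional to its size, and draw a simple random sample of size $n$ from it. Otherwise draw a simple random sample from the whole population. In both cases $\pi_i=n/N$.

The second case has probability tending to zero. The probability of being in the first case and choosing $\ell$ is at most $\nu_\ell$ and tends to $\nu_\ell$. Together with exchangeability of the units, this proves the total variation statement.

For independent centered variables, $\|\sum_i\xi_i\|_{L_r}^2\le(r-1)\sum_i\|\xi_i\|_{L_r}^2$ (Rio 2009). Apply this within each cluster and average the $r$th powers over $\nu$. The first case contributes at most
$$
\eta\|f\|_{(r)}+2\{(r-1)/n\}^{1/2}\|f\|_{L_r}\le\big[\eta+r\{(r-1)/n\}^{1/2}\big]\|f\|_{(r)}
$$
to the left side of (D).

In the second case, the conditional $L_r$ norm of $P_nf-Pf$ given the labels is at most $2(\min_\ell\nu_\ell)^{-1/r}\|f\|_{L_r}$. This case therefore contributes $o(1)\|f\|_{(r)}$, uniformly in $f$. ∎

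*Proof of Theorem 3.* Put $y'=2y-1$ and $t=\tanh(\beta_*/2)$, so that $t\le\beta_*/2\le1/2$. Let $P^\circ$ be the uniform law of $(y',x)$ on $\{-1,1\}^{p+1}$. Let $P^j$ have density $1+ty'x_j$ with respect to $P^\circ$. This is the logistic model with independent random signs as covariates and $\beta_0=\beta_*e_j$. It satisfies (M), as noted in Section 2.

For $k\ne j$, let $Q_{jk}^\pm$ have density $1+ty'x_j\pm ty'x_k$. Put $\alpha=\min\{1,p(\varepsilon/2\beta_*)^r\}$. Then
$$
P^j=(1-\alpha)P^j+\frac\alpha{2(p-1)}\sum_{k\ne j}(Q_{jk}^++Q_{jk}^-),
$$
where the first component is dropped if $\alpha=1$.

The functions $y'x_k$ are orthonormal under $P^\circ$, and $P^\circ\le2P^j$. Since $r\ge2$, Bessel's inequality gives
$$
\frac{\alpha t^r}{p-1}\sum_{k\ne j}|P^\circ(fy'x_k)|^r\le\frac{\alpha(\sqrt2\,t)^r}{p-1}(P^jf^2)^{r/2}\le(\varepsilon/2)^r(P^jf^2)^{r/2}.
$$
Lemma 6 applies with $\eta=\varepsilon/2$, and gives a design satisfying (D) for each $j$.

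Now $Q_{jk}^+=Q_{kj}^+$. For a sample from this common law,
$$
\Pr(\hat s\ne\{j\})+\Pr(\hat s\ne\{k\})\ge1 .
$$
Summing over unordered pairs, the average error probability over the $p$ models is at least
$$
\frac1p\cdot\frac\alpha{2(p-1)}\binom p2-o(1)=\frac\alpha4-o(1).
$$
The remainder is uniform over rules, so the average is at least $\alpha/5$ for large $N$. ∎

### A.6 Proof of Theorem 4(b)

We sample close to a random hyperplane involving four noise covariates. The construction was suggested by the fact that random hyperplane sections estimate means accurately in high dimension (Klartag and Regev 2011). The calculation below is self-contained.

*The model.* Let the covariates be independent. The first four are random signs. For $j>4$, let $X_j=2Z_j/p-1$, with $Z_j$ uniform on $\{0,\dots,p\}$. Let $Y$ follow the logistic model with $\beta_0=e_1+e_2+e_3+e_4$. Then (M) holds with absolute constants.

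*Separating distributions.* Let $\ell=(j_1,\dots,j_4)$ be a uniformly chosen ordered list of distinct noise indices, and let $E_\ell$ denote averaging over $\ell$.

Draw $I_1,I_2$ independently and uniformly from $\{0,\dots,p-1\}$. Then draw $(I_3,I_4)$ uniformly from the pairs in this range with the same sum. These draws are independent of $(Y,X)\sim P$. Define $Q_\ell$ by the replacement
$$
(Z_{j_1},Z_{j_2},Z_{j_3},Z_{j_4})=(I_1+Y,\ I_2,\ I_3+1-Y,\ I_4).
$$
Under $Q_\ell$,
$$
X_{j_1}+X_{j_2}-X_{j_3}-X_{j_4}=2(2Y-1)/p. \tag{A.12}
$$

Let $\chi_k^2$ be the largest chi-square divergence from the uniform law of any $k$ of the four replaced coordinates, conditionally on $Y$. Each $I_i$ is uniform, so $\chi_1^2=1/p$.

The number of pairs with sum $u$ is $M(u)=\min(u+1,2p-1-u)$. There are $M(u)^2$ possible quadruples with this common sum, each of probability $p^{-2}/M(u)$. Hence
$$
\chi_3^2\le\chi_4^2\le(p+1)^4(2p-1)/p^4\le32p .
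$$

The pairs $(I_1,I_2)$ and $(I_3,I_4)$ are uniform on $p^2$ points. Every other pair has the law of $(I_1,I_3)$, and
$$
p^2\Pr(I_1=i,I_3=k)\le\sum_{v=0}^{p-1}\frac1{M(i+v)}\le2+\log\frac{2p}{i+1}+\log\frac{2p}{p-i}.
$$
The square of the right side has bounded average over $i$. Thus $\chi_2^2\le C$.

Conditionally on $(Y,X_1,\dots,X_4)$, take the orthogonal Hoeffding decomposition $f=\sum_Jf_J$ in the noise coordinates (Efron and Stein 1981). Here $f_J$ involves only the noise coordinates in $J$, and has mean zero in each of them.

We have $Q_\ell f_\emptyset=Pf$, and $Q_\ell f_J=0$ unless $J\subseteq\ell$. For each of the 15 nonempty sets $J\subseteq\ell$, we have $|Q_\ell f_J|^2\le\chi_{|J|}^2Pf_J^2$. Since $\Pr(J\subseteq\ell)\le\{4/(p-4)\}^{|J|}$,
$$
E_\ell|Q_\ell f-Pf|^2\le15\max_{1\le k\le4}\Big\{\chi_k^2\Big(\frac4{p-4}\Big)^k\Big\}Pf^2\le Cp^{-2}Pf^2. \tag{A.13}
$$

*Making the mixture exact.* Put $\rho_\ell=dQ_\ell/dP$, $\bar\rho=E_\ell\rho_\ell$ and $\mathcal A=\{\bar\rho\ge1/2\}$. By (A.13), Jensen's inequality and duality, $P(\bar\rho-1)^2\le Cp^{-2}$. Hence $P(\mathcal A^c)\le Cp^{-2}$.

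Let $Q_\ell'$ have $P$-density $\rho_\ell/\bar\rho$ on $\mathcal A$ and $1$ elsewhere. Then $E_\ell Q'_\ell=P$. By symmetry in the noise indices, all the $Q_\ell'$ have the same total mass, so each is a probability measure.

Let $f'=f/\bar\rho$ on $\mathcal A$ and $f'=0$ elsewhere. Then $|f'|\le2|f|$ and
$$
Q_\ell'f-Pf=Q_\ell f'-E_\ell Q_\ell f' .
$$
By (A.13), the map $f\mapsto(Q'_\ell f-Pf)_\ell$ has norm at most $C/p$ between the $L_2$ spaces. It has norm at most $2$ between the $L_\infty$ spaces. By the Riesz–Thorin theorem, its norm between the $L_r$ spaces is $O(p^{-2/r})=o(n^{-1/2})$.

For large $n$, Lemma 6 therefore gives a design satisfying (D) with $\varepsilon=2r^{3/2}n^{-1/2}$. We choose $N$ large enough that the total variation error in that lemma tends to zero.

*Failure of the search.* Since $nP(\mathcal A^c)\le Cn/p^2\to0$, with probability tending to one all sampled units satisfy (A.12) for the chosen $\ell$. The model $s=\{j_1,\dots,j_4\}$ then separates the responses, so the infimum of $L_n$ over this model is zero.

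Apply (D) to the indicators of $\{X_1=\dots=X_4=1,\ Y=y\}$ for $y=0,1$. With probability tending to one, the sample contains a unit of each kind. The infimum of $L_n$ over $s_0$ is then strictly positive. Since $|s|=|s_0|$, we have $\mathrm{BIC}_\kappa(s)<\mathrm{BIC}_\kappa(s_0)$ for every $\kappa$.

Finally, for the unit vector $u=(e_{j_1}+e_{j_2}-e_{j_3}-e_{j_4})/2$, identity (A.12) gives $P_n(x^Tu)^2=p^{-2}$. This is the eigenvalue bound stated in Section 5.2. ∎
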